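# A Direct Proof of the Multi-Task Stability Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the generalization bound of Zhang (2015) for uniformly stable multi-task algorithms. The usual argument bounds the mean of the generalization gap and then proves concentration around that mean by McDiarmid's inequality. We replace both stages with one estimate of the exponentially weighted mean of the gap. The proof applies stability once and needs no martingale, second sample, or quoted concentration inequality. Moreover, it yields a smaller confidence term than the original bound and extends to tasks with different sample sizes.

## Introduction

A multi-task algorithm trains predictors for $m$ tasks jointly. It has uniform stability $\tau$ if deleting one training example from every task changes its total loss by at most $\tau$. The main theorem of Zhang (2015, Theorem 2) turns this property into a generalization bound. With $n_0$ examples per task and losses in $[0,M]$, the generalization error $R$ and the empirical loss $R_{emp}$ satisfy

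$$R\le R_{emp}+2\tau+(4n_0\tau+mM)\sqrt{\frac{\ln(1/\delta)}{2n_0}} \tag{1}$$

with probability at least $1-\delta$.

Zhang obtains Eq. (1) from a generalized McDiarmid's inequality. The shortest route through earlier work that we know treats a tuple of $m$ examples, one from each task, as a single example and then follows Bousquet and Elisseeff (2002). Written in full, this route has three parts. It bounds the mean of $R-R_{emp}$ by exchanging a training example with a fresh one. It verifies a bounded differences condition. Finally, it proves McDiarmid's inequality by applying Hoeffding's lemma successively to the increments of a Doob martingale. Later analyses (Feldman and Vondrák 2018; 2019; Bousquet, Klochkov, and Zhivotovskiy 2020; Nguyen-Cung and Nguyen 2026) improve the dependence on $\tau$, but they use more machinery and their stated constants do not recover Eq. (1).

In this paper, we show that the separate concentration stage can be dropped. We weight each training set by $e^{\lambda(R-R_{emp})}$. This weight depends only weakly on any one tuple, so each tuple remains nearly a fresh test point for the predictors trained without it. The weighted mean of the gap is therefore small. This mean is the derivative of the logarithmic moment generating function, so Eq. (1) follows by integration and Markov's inequality.

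## Multi-Task Stability and Exponential Weights

In this section, we fix the setting and prove the only lemma we need.

Task $i$ has $n_i\ge1$ examples $\mathbf z^i_1,\dots,\mathbf z^i_{n_i}$ with distribution $\mathcal D_i$. All examples are independent, and together they form the training set $\mathcal S$. A deterministic algorithm $\mathcal A$ returns $\mathcal A_{\mathcal S}$, whose loss on an example $\mathbf z_i$ of task $i$ is $l(\mathcal A_{\mathcal S},\mathbf z_i)$. All functions are assumed measurable. For a tuple $\mathbf z=(\mathbf z_1,\dots,\mathbf z_m)$, write

$$L(\mathcal S,\mathbf z)=\sum_{i=1}^m l(\mathcal A_{\mathcal S},\mathbf z_i).$$

With $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_m$, the two quantities to be compared are

$$R=\int L(\mathcal S,\mathbf z)\,d\mathcal D(\mathbf z),\qquad R_{emp}=\sum_{i=1}^m\frac1{n_i}\sum_{j=1}^{n_i}l(\mathcal A_{\mathcal S},\mathbf z^i_j).$$

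An index vector $\mathcal I$, with $1\le\mathcal I_i\le n_i$, selects one example from each task. Deleting these examples from $\mathcal S$ leaves $\mathcal S^{\setminus\mathcal I}$.

**Definition 1** (Zhang 2015) *The algorithm $\mathcal A$ has uniform stability $\tau$ if $|L(\mathcal S,\mathbf z)-L(\mathcal S^{\setminus\mathcal I},\mathbf z)|\le\tau$ for all $\mathcal S$, $\mathcal I$ and $\mathbf z$.*

The following lemma limits how far an exponential weight can move a mean.

**Lemma 1** *Let the random variables $U$ and $V$ take values in intervals of lengths $a$ and $b$, and let $\mathbb E[U]=0$. Then for every $\lambda\ge0$,*

$$\mathbb E[Ue^{\lambda V}]\le\frac{\lambda ab}{4}\,\mathbb E[e^{\lambda V}].$$

**Proof.** The formula $\mathbb E_t[X]=\mathbb E[Xe^{tV}]/\mathbb E[e^{tV}]$ defines expectation under a probability measure. Since $U$ and $V$ are bounded, we may differentiate under the expectation. The quotient rule and the Cauchy–Schwarz inequality give

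$$\frac{d}{dt}\mathbb E_t[U]=\mathbb E_t[UV]-\mathbb E_t[U]\,\mathbb E_t[V]\le\sqrt{\operatorname{Var}_t(U)\operatorname{Var}_t(V)}\le\frac a2\cdot\frac b2 .$$

The last step holds because a variance is at most the mean squared distance from the midpoint of the interval. Integrating over $[0,\lambda]$ and using $\mathbb E_0[U]=0$ gives the claim. ∎

## Generalization Bound for Stable Multi-Task Algorithms

In this section, we prove Eq. (1) in a stronger form.

**Theorem 1** *Let $n_i=n_0\ge1$ for all $i$. Suppose that $\mathcal A$ has uniform stability $\tau$ and that the losses of its outputs lie in $[0,M]$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R\le R_{emp}+2\tau+\sqrt{mM(4n_0\tau+mM)}\,\sqrt{\frac{\ln(1/\delta)}{2n_0}}. \tag{2}$$

*In particular Eq. (1) holds, since $mM\le4n_0\tau+mM$.*

**Proof.** The case $M=0$ is trivial, so let $a=mM>0$ and $b=4\tau+a/n_0$. The tuples $Z_k=(\mathbf z^1_k,\dots,\mathbf z^m_k)$ are independent with distribution $\mathcal D$, and the gap is

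$$G=R-R_{emp}=\frac1{n_0}\sum_{k=1}^{n_0}G_k,\qquad\text{where } G_k=R-L(\mathcal S,Z_k).$$

Fix $j$ and hold all tuples other than $Z_j$ fixed. The total loss after training without $Z_j$ is then a fixed function $h=L(\mathcal S^{\setminus(j,\dots,j)},\cdot)$ with values in $[0,a]$. Put $U_k=\int h\,d\mathcal D-h(Z_k)$. By stability,

$$|G_k-U_k|\le2\tau\qquad\text{for every }k. \tag{3}$$

As a function of $Z_j$, the variable $U_j$ has mean zero and lies in an interval of length $a$, while every other $U_k$ is constant. By Eq. (3), $G$ is within $2\tau$ of the average of the $U_k$, so it lies in an interval of length $b$. Using $G_j\le2\tau+U_j$ and Lemma 1 with $U=U_j$ and $V=G$, we get, for $\lambda\ge0$,

$$\mathbb E_{Z_j}[G_je^{\lambda G}]\le\Big(2\tau+\frac{\lambda ab}4\Big)\mathbb E_{Z_j}[e^{\lambda G}]. \tag{4}$$

Taking the expectation over the other tuples and averaging over $j$ yields

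$$\frac{d}{d\lambda}\ln\mathbb E[e^{\lambda G}]=\frac{\mathbb E[Ge^{\lambda G}]}{\mathbb E[e^{\lambda G}]}\le2\tau+\frac{\lambda ab}4. \tag{5}$$

Integrating from $0$ gives $\ln\mathbb E[e^{\lambda G}]\le2\tau\lambda+\lambda^2ab/8$. For $\varepsilon>0$, Markov's inequality with $\lambda=4\varepsilon/(ab)$ now shows that

$$\Pr(G\ge2\tau+\varepsilon)\le e^{-\lambda\varepsilon+\lambda^2ab/8}=e^{-2\varepsilon^2/(ab)}. \tag{6}$$

The choice $\varepsilon=\sqrt{ab\ln(1/\delta)/2}$ proves Eq. (2). ∎

**Remark 1** *The proof does not require $\mathcal A$ to be symmetric. It also works if the loss bound is assumed only for training sets of full size. In that case truncate $h$ to $[0,a]$, which cannot increase its distance from $L(\mathcal S,\cdot)$.*

**Remark 2** *Compared with the classical proof, Eq. (3) does the work of both stability computations, and Lemma 1 costs no more than Hoeffding's lemma. The Doob martingale, the bounds on its increments and the successive conditioning are replaced by an average over $j$. For $m=1$ and $\tau=0$, Eq. (1) already contains the inequality of Hoeffding (1963) for i.i.d. bounded variables. The proof above is about as long as a self-contained proof of that special case.*

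Because the proof does not reveal the examples in any order, the tuples are allowed to overlap. This removes the assumption of equal sample sizes.

**Theorem 2** *Let $n_1,\dots,n_m\ge1$ be arbitrary. Suppose that $\mathcal A$ has uniform stability $\tau$ and that the losses of its outputs, on both full and reduced training sets, lie in $[0,M]$. Then Eq. (2) holds with probability at least $1-\delta$ when $n_0$ is taken to be the harmonic mean $m/\sum_i n_i^{-1}$.*

**Proof.** Define $a$ and $b$ as before. For each index vector $\mathcal K$, let $Z_{\mathcal K}$ be the tuple it selects and let $G_{\mathcal K}=R-L(\mathcal S,Z_{\mathcal K})$. Each example of task $i$ occurs in a fraction $1/n_i$ of these tuples, so $G$ is the average of the $G_{\mathcal K}$.

Fix $\mathcal I$ and condition on $\mathcal S^{\setminus\mathcal I}$, which leaves $Z_{\mathcal I}$ with distribution $\mathcal D$. Put $h=L(\mathcal S^{\setminus\mathcal I},\cdot)$ and $U_{\mathcal K}=\int h\,d\mathcal D-h(Z_{\mathcal K})$. Again $|G_{\mathcal K}-U_{\mathcal K}|\le2\tau$, and $U_{\mathcal I}$ has mean zero and lies in an interval of length $a$. The average of the $U_{\mathcal K}$ is a constant minus

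$$\sum_{i=1}^m\frac1{n_i}\,l(\mathcal A_{\mathcal S^{\setminus\mathcal I}},\mathbf z^i_{\mathcal I_i})\in[0,a/n_0],$$

so $G$ lies in an interval of length $b$. Lemma 1 gives Eq. (4) with $\mathcal I$ in place of $j$. Taking expectations and averaging over $\mathcal I$ gives Eq. (5), and hence Eqs. (6) and (2). ∎

## Applications to Regularized Algorithms

In this section, we record the effect on the algorithms analyzed by Zhang (2015), which regularize with a task covariance matrix, the trace norm, or composite sparse norms. Each stability estimate stated there has the form $\tau\le C/n_0$ with $C$ independent of $n_0$. For any such estimate, Theorem 1 gives

$$R\le R_{emp}+\frac{2C}{n_0}+\sqrt{\frac{mM(4C+mM)\ln(1/\delta)}{2n_0}}$$

with probability at least $1-\delta$. The confidence term is smaller than the one obtained from Eq. (1) by the factor $\sqrt{1+4C/(mM)}$.

## Related Works

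The closest work to ours is that of Feldman and Vondrák (2018). They draw many independent training sets, select one with probability exponential in its gap, and use the differential privacy of this selection to bound the selected gap. The technique comes from adaptive data analysis, and Steinke and Ullman (2017) used it to reprove classical tail bounds. Our weight $e^{\lambda G}$ is the population version of their selection rule, and the order of magnitude in Eq. (2) is due to Feldman and Vondrák. For $m=M=1$ and $b=4\tau+1/n_0$, their theorem bounds the gap by $8\sqrt{b\ln(8/\delta)}$, whereas Eq. (2) gives $2\tau+\sqrt{b\ln(1/\delta)/2}$. Working with the weight directly removes the extra training sets, the privacy analysis and the passage from maxima to tails. It also preserves the constants needed for Eq. (1).

The other ingredients have precedents as well. Chatterjee (2007) derives concentration from a differential inequality for the moment generating function, and Lemma 1 takes the place of his exchangeable-pair estimate. The lemma is a two-variable version of the standard variance proof of Hoeffding's lemma (Boucheron, Lugosi, and Massart 2013). Maurer (2012) combines that variance bound with the subadditivity of entropy to prove the bounded differences inequality. Approximating the gap by conditionally centered terms is also the first step of Bousquet, Klochkov, and Zhivotovskiy (2020).

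For $m=1$, Eq. (1) is the bound of Bousquet and Elisseeff (2002). Zhang's generalized McDiarmid's inequality, in which $q$ of $n$ arguments change at once, follows from the inequality of McDiarmid (1989) by grouping the arguments into $n/q$ blocks. None of these results is used in our proofs. Finally, Nguyen-Cung and Nguyen (2026) obtain a single-task bound of order $\tau\ln(1/\delta)+M\sqrt{\ln(1/\delta)/n_0}$ for small $\delta$, and Dewasurendra (2026) shows that this order is optimal. Eq. (2) does not attain that rate in general.

## Conclusion

In this paper, we proved Zhang's multi-task generalization bound from one use of stability and an elementary covariance estimate. The same argument reduces the confidence term and allows unequal sample sizes. It would be interesting to know whether a similarly short argument can reach the optimal dependence on $\tau$.

## References

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

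Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *Journal of Machine Learning Research* 2:499–526.

Bousquet, O.; Klochkov, Y.; and Zhivotovskiy, N. 2020. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*. arXiv:1910.07833.

Chatterjee, S. 2007. Stein's method for concentration inequalities. *Probability Theory and Related Fields* 138:305–321.

Dewasurendra, P. 2026. The sharp tail of uniform stability. arXiv:2608.24098.

Feldman, V., and Vondrák, J. 2018. Generalization bounds for uniformly stable algorithms. In *Advances in Neural Information Processing Systems 31*. arXiv:1812.09859.

Feldman, V., and Vondrák, J. 2019. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*. arXiv:1902.10710.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

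Maurer, A. 2012. Thermodynamics and concentration. *Bernoulli* 18(2):434–454.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188.

Nguyen-Cung, T., and Nguyen, B. T. 2026. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

Steinke, T., and Ullman, J. 2017. Subgaussian tail bounds via stability arguments. arXiv:1701.03493.

Zhang, Y. 2015. Multi-task learning and algorithmic stability. In *Proceedings of the Twenty-Ninth AAAI Conference on Artificial Intelligence*.
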